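# Gradient-Free Method for Heavily Constrained Optimization with $d^{2/5}$ Evaluations per Linear Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods optimize from function values alone. When a problem in $\mathbb R^d$ has $m\gg d$ black-box constraints, their cost is governed by how often each constraint is evaluated. At high accuracy, cutting-plane methods and Clarkson's algorithm use about $d$ evaluations per constraint. Even for linear constraints with a known matrix, interior-point methods use about $\sqrt d$ iterations. We give a ZO method that minimizes a black-box convex function under $m$ black-box linear constraints with $\tilde O(md^{2/5}+d^2)$ function values, with polylogarithmic dependence on the accuracy $\epsilon$. For smooth convex constraints, a second mode of the method has leading term $\tilde O(m\epsilon^{-1/2})$, improving on $\tilde O(m\epsilon^{-2/3})$. We prove that the exponent $1/2$ is optimal among all randomized methods.

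## 1. Introduction

ZO methods are the natural tool when a function can be evaluated but not differentiated. Shi, Gao and Gu (2022) drew attention to the *heavily constrained* case, in which the constraints are also black boxes and far outnumber the variables. Their first experiment has between 8,000 and 60,000 linear constraints in at most 300 dimensions. They identified the bottleneck of projected and Frank–Wolfe ZO methods: every step solves a convex subproblem over all the constraints. Their remedy is to sample constraints from a learned distribution, but their guarantee leaves the dependence on $m$ inside variance and condition-number parameters.

This raises a basic question. **To solve even one such convex problem, how many times must each black-box constraint be evaluated?** A linear constraint can be learned with $d+1$ evaluations, and the classical high-accuracy methods do no better. Interior-point methods suggest $\sqrt d$ as the natural target. We show that polynomially fewer evaluations than $\sqrt d$ suffice, and we settle the dimension-free version of the question. Table 1 compares the bounds.

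**Table 1.** Function values per constraint for large $m$, ignoring logarithms.

| Regime | Method | Constraints | Cost |
|---|---|---|---|
| High accuracy | Clarkson (1995); Lee, Sidford and Vempala (2018) | Convex | $d$ |
| | Lee and Sidford (2014) | Linear, known | $\sqrt d$ iterations |
| | **Theorem 5.6** | Linear | $d^{2/5}$ |
| Low accuracy | Clarkson, Hazan and Woodruff (2012) | Linear | $\epsilon^{-2}$ |
| | Carmon et al. (2021) | Convex | $\epsilon^{-2/3}$ |
| | Carmon et al. (2024), with finite differences | Smooth convex | $d\epsilon^{-1/3}$ |
| | **Theorem 5.7** | Smooth convex | $\epsilon^{-1/2}$ |
| Lower bound | **Theorem 6.1** | Linear | $\min\{\epsilon^{-1/2},d^{1/6}\}$ |

Our method controls the *frequency* and the *size* of violations separately. Adaptive sampling ensures that each constraint is violated at only logarithmically many recorded iterates. A stored sketch of function values ensures that these violations are moderate. Averaging the iterates then removes them.

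**Contributions.**

1. For linear constraints and a black-box convex objective, $\tilde O(md^{2/5}+d^2)$ function values suffice. This covers linear programming, Euclidean projection and the Frank–Wolfe step.
2. For smooth convex constraints, $\tilde O(m\epsilon^{-1/2}+d\epsilon^{-2}+\epsilon^{-5/2})$ function values suffice.
3. In high dimension, $\Omega(m\epsilon^{-1/2})$ function values are necessary, even with linear constraints.

All results concern convex problems and count exact function values. We claim no improvement in arithmetic running time.

## 2. Related Works

### 2.1. Methods for Many Constraints

Doubling the weights of violated constraints is due to Clarkson (1995). Assadi, Karpov and Zhang (2019) use it to obtain $\tilde O(d)$ streaming passes. Learned distributions over constraints also appear in Clarkson, Hazan and Woodruff (2012), Cotter, Gupta and Pfeifer (2016), and Shi, Gao and Gu (2022).

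The closest results concern minimizing the maximum of $m$ convex functions. Carmon et al. (2021) obtain the optimal leading term $m\epsilon^{-2/3}$ for Lipschitz functions. Carmon et al. (2024) obtain $m\epsilon^{-1/3}$ for smooth functions, using the gradients of all of them. Gladin, Popova and Babinskii (2026) count value and subgradient queries separately for a sampled subgradient method.

### 2.2. Sketching and Convex Body Chasing

Carmon et al. (2024) maintain matrix–vector products with multiscale sketches to save arithmetic, and they keep their iterates independent of the sketches. We borrow both ideas and use them to save evaluations. Their tools could plausibly be retuned to give the linear case of Theorem 5.7. Estimating differences of gradients is standard in variance reduction (Fang et al., 2018).

Our high-accuracy mode follows the Steiner point. Its movement bound under nested cuts is due to Bubeck et al. (2020). We combine it with rank-one rescaling, as in Dunagan and Vempala (2008), using a test modelled on the minimal mean width position (Giannopoulos and Milman, 2000).

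Our lower bound adapts the chain with hidden indices of Carmon et al. (2021). They hide functions in flat regions. Linear constraints have none, so we hide them statistically.

## 3. Preliminaries

### 3.1. Problem Setting

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. We study

$$
f^*=\min_{w\in\mathbb B} f_0(w)\quad\text{s.t.}\quad f_j(w)\le0,\quad j=1,\dots,m. \tag{1}
$$

**Assumption 3.1.** The functions $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz, and (1) is feasible.

The constraints are *linear* if $f_1,\dots,f_m$ are affine, and then $a_j=\nabla f_j$. They are *smooth* if their gradients are $1$-Lipschitz. The objective may be nonsmooth. One *query* returns one value $f_j(w)$. The notation $\tilde O$ hides powers of $\log(2md/\epsilon)$.

**Definition 3.2.** For $0<\epsilon\le1$, an *$\epsilon$-solution* is a point $w\in\mathbb B$ with $f_0(w)\le f^*+\epsilon$ and $f_j(w)\le\epsilon$ for all $j\ge1$.

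### 3.2. Reformulation as a Feasibility Problem

Fix a sufficiently large absolute constant $C_0$ and put

$$
\nu=\epsilon/4,\qquad \rho=\nu/4,\qquad \Lambda=\lceil C_0\ln(md/\nu)\rceil .
$$

For a level $b$, define $F_0=f_0-b-\nu$ and $F_j=f_j-\nu$ for $j\geq1$. Let $w^*$ solve (1), and let $B_*\subseteq\mathbb B$ be the ball with center $(1-\rho)w^*$ and radius $\rho$. If $b\ge f^*$, then $F_j\le-\nu/2$ on $B_*$ for all $j\ge0$.

**Proposition 3.3.** Suppose a procedure has the following guarantee whenever $b\ge f^*$: with probability at least $1-\nu/10$, it makes at most $Q$ queries and returns $w\in\mathbb B$ with $\max_{j\ge0}F_j(w)\le2\nu$. Then an $\epsilon$-solution can be found with probability at least $4/5$ using $\tilde O(Q+m)$ queries.

### 3.3. Zeroth-Order Estimators

The first estimator follows Lee, Sidford and Vempala (2018).

**Lemma 3.4. (Cuts from function values.)** Let $F$ be convex and $1$-Lipschitz, and let $c\in\mathbb B$. With $d+2$ queries one can find an affine function $\ell$ such that, with probability at least $1-e^{-\Lambda}$,

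$$
\ell(c)=F(c),\qquad \|\nabla\ell\|\le2,\qquad \ell\le F+\nu/2\ \text{ on }\mathbb B. \tag{2}
$$

If $F$ is affine, then $\ell=F$.

For the second estimator, let $Z$ consist of $k\ge\Lambda$ independent standard Gaussian *probes*, and write

$$
\langle a,v\rangle_Z=\frac1k\sum_{z\in Z}\langle a,z\rangle\langle z,v\rangle .
$$

For fixed $a,v$, with probability at least $1-4e^{-\Lambda/8}$,

$$
|\langle a,v\rangle_Z-\langle a,v\rangle|\le\sqrt{\Lambda/k}\,\|a\|\|v\|. \tag{3}
$$

To see this, normalize $a$ and $v$, and apply to $a\pm v$ the standard bound $\Pr(|\chi_k^2/k-1|>s)\le2e^{-ks^2/8}$, valid for $0<s\le1$.

## 4. Proposed Method

### 4.1. Zeroth-Order Sketch-and-Cut Method

The method maintains a known convex body $K$, a center $c\in K$, and weights $p_j$. To *cut with $F_j$* means to apply Lemma 3.4 at $c$, replace $K$ by $K\cap\{\ell\le0\}$, and recompute $c$. The run aborts if $K$ contains no ball of radius $\rho$.

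Each mode specifies a center, a test that *flags* a constraint at $c$, thresholds $\theta_j\ge0$, and a prediction of $F_j(c)$ from stored values. In both modes, every constraint with $F_j(c)>\theta_j/4$ is flagged.

**Algorithm 1. Zeroth-Order Sketch-and-Cut.**

1. Set $K=\mathbb B$ and $p_1=\dots=p_m=1$. Compute $c$.
2. For rounds $t=1,\dots,n$, perform steps 3–6.
3. If $F_0(c)>\nu$, cut with $F_0$ and return to step 3.
4. Draw $n\Lambda$ independent indices with probabilities proportional to $p$. If one is flagged, cut with the first such constraint and return to step 3.
5. Evaluate $F_j(c)$ for each $j$ whose prediction exceeds $\theta_j/2$. If one has $F_j(c)>\theta_j$, cut with the smallest such index and return to step 3.
6. Test all constraints, double the weights of the flagged ones, and record $c_t=c$.

### 4.2. Smooth Mode: Minimum-Norm Center

Let $c$ be the point of $K$ with the smallest norm. Flag $j$ if $F_j(c)>\nu$. Set

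$$
\theta_j=\theta=4\sqrt\nu,\qquad n=\lceil\Lambda\theta/\nu\rceil,
$$

and output the average of $c_1,\dots,c_n$.

For the prediction, let $H$ be the least integer with $2^{-H}\le\theta/12$. For $0\le l\le H$, consider the dyadic interval $[i2^{-l},(i+1)2^{-l})$ containing $\|c\|^2$. Let $y_l$ be the earliest center whose squared norm lies in this interval. Put

$$
v_{j,0}=\nabla F_j(y_0),\qquad v_{j,l}=\nabla F_j(y_l)-\nabla F_j(y_{l-1})\quad(l\ge1).
$$

When an interval of level $l$ is first entered, draw a fresh set $Z_l$ of $k_l=\Lambda(H+1)^2\,2^{H+1-l}$ probes. For every $j$, store $F_j(y_l)$ and the numbers $\langle v_{j,l},z\rangle$ for $z\in Z_l$. These numbers are approximated by forward differences with step

$$
\mu=\frac{2^{-H}}{(H+1)\max_{z\in Z_l}\|z\|^3}.
$$

The prediction is

$$
F_j(y_H)+\sum_{l=0}^H\langle v_{j,l},c-y_H\rangle_{Z_l}. \tag{4}
$$

### 4.3. Linear Mode: Rescaled Steiner Center

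Maintain an invertible matrix $T$, initially $I$. For $g\sim\mathcal N(0,I)$, let $x(g)$ be the almost surely unique maximizer of $\langle g,Tx\rangle$ over $K$. Put

$$
\alpha=\frac1{8\Lambda},\qquad \kappa=\frac1{2\sqrt\Lambda},\qquad \theta=d^{2/5}.
$$

**Center.** While some unit vector $u$ satisfies

$$
\mathbb E[\langle u,g\rangle\langle u,Tx(g)\rangle]<1, \tag{5}
$$

*stretch* by setting $T\leftarrow(I+\alpha uu^\top)T$. Then set $c=\mathbb E\,x(g)$. Since $K$ is known, this uses no queries.

**Flags.** Let $\sigma_j=\|T^{-\top}a_j\|$. At each visit to step 3, draw a fresh set $Z$ of $4\Lambda$ probes and define $\hat\sigma_j^2=\langle T^{-\top}a_j,T^{-\top}a_j\rangle_Z$. Flag $j$ if

$$
F_j(c)>-\kappa\hat\sigma_j/4.
$$

One test costs $4\Lambda+1$ queries, because $\langle T^{-\top}a_j,z\rangle=F_j(c+T^{-1}z)-F_j(c)$.

**Phases.** Run $\Lambda$ phases of $n_0=\lceil64\theta\Lambda/\kappa\rceil$ rounds each, so $n=\Lambda n_0$. At the start of a phase:

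- Set $U=T$, compute fresh estimates $\hat\sigma_j$ for all $j$, and fix $\theta_j=\theta\hat\sigma_j$ for the phase.
- Draw a separate set $Z'$ of $\Lambda\lceil d^{2/5}\rceil$ probes, and store $\langle U^{-\top}a_j,z\rangle$ for all $j$ and $z\in Z'$.
- Set the anchor $y=c$ and store all values $F_j(y)$.

Whenever $\|U(c-y)\|>r:=d^{3/5}/8$, reset $y=c$ and store the new values. The prediction is

$$
F_j(y)+\langle U^{-\top}a_j,U(c-y)\rangle_{Z'}. \tag{6}
$$

**Output.** Let $\bar c_i$ be the average of the centers recorded in phase $i$. Output $\sum_{i=1}^\Lambda2^i\bar c_i\big/\sum_{i=1}^\Lambda2^i$.

## 5. Convergence Analysis

Assume $b\ge f^*$ in the lemmas below. All proofs are in Appendix A.

### 5.1. Movement and Prediction

**Definition 5.1.** The *reference run* is Algorithm 1 with step 5 applied to all constraints. It does not depend on the prediction probes. It is *regular* up to a given time if every cut so far satisfies (2) and, in the linear mode, every norm estimate so far satisfies $\sigma_j/2\le\hat\sigma_j\le2\sigma_j$ for all $j$.

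A regular run keeps $B_*\subseteq K$, so it does not abort.

**Lemma 5.2. (Movement of the minimum-norm center.)** In a regular smooth run, a center $c$ and any later center $c'$ satisfy

$$
\|c'-c\|^2\le\|c'\|^2-\|c\|^2.
$$

There are at most $4/\nu^2$ cuts, of which at most $4/\theta^2$ occur in step 5.

**Lemma 5.3. (Movement of the Steiner center.)** Put $D=11d\Lambda$ and $\Delta=8d\Lambda^{3/2}$. In a regular linear run:

1. Each $\sigma_j$ is nonincreasing, and $2\rho\|a_j\|/D\le\sigma_j\le\|a_j\|$.
2. There are at most $40d\Lambda^2$ cuts.
3. The sum of $\|T(c'-c)\|$ over consecutive centers is at most $\Delta$, where $T$ is the matrix belonging to the earlier center.
4. At most $2\Delta/\theta$ cuts occur in step 5.

**Lemma 5.4. (Accuracy and cost of prediction.)** Condition on a regular reference run. Each prediction has error greater than $\theta_j/4$ with probability at most $4\Lambda e^{-\Lambda/8}$. The stored values and thresholds cost $\tilde O(\epsilon^{-1/2})$ queries per constraint in the smooth mode and $\tilde O(d^{2/5})$ in the linear mode.

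**Lemma 5.5. (Violations are rare and moderate.)** With probability at least $1-\nu/10$, Algorithm 1 makes the same cuts as a regular reference run, and:

1. Every recorded center satisfies $F_0(c_t)\le\nu$ and $F_j(c_t)\le\theta_j$ for all $j\ge1$.
2. Each constraint is flagged in step 6 of at most $\Lambda$ rounds.
3. Each execution of step 5 evaluates at most $em/n$ constraints.

### 5.2. Query Complexity

**Theorem 5.6.** Under Assumption 3.1 with linear constraints, an $\epsilon$-solution can be found with probability at least $4/5$ using

$$
\tilde O\big(md^{2/5}+d^2\big)\quad\text{queries.}
$$

**Theorem 5.7.** Under Assumption 3.1 with smooth constraints, an $\epsilon$-solution can be found with probability at least $4/5$ using

$$
\tilde O\big(m\epsilon^{-1/2}+d\epsilon^{-2}+\epsilon^{-5/2}\big)\quad\text{queries.}
$$

**Remark 5.8.** The exponent $2/5$ balances three costs per constraint. Averaging away violations of relative size $\theta$ takes about $\theta$ rounds. A sketch with $k$ probes costs $k$ evaluations and is accurate over distance $\theta\sqrt k$. The center travels distance about $d$, so the total is $\theta+k+d/(\theta\sqrt k)$.

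## 6. Lower Bound

**Theorem 6.1.** There is an absolute constant $C$ with the following property. Let $N\ge2$ be an integer, and suppose

$$
m\ge2N,\qquad d\ge CN^4(N^2+\ln m),\qquad \epsilon\le\frac1{120N^2}.
$$

For every randomized algorithm making at most $mN/400$ queries, there is an instance satisfying Assumption 3.1, with linear constraints, on which it finds an $\epsilon$-solution with probability less than $1/3$.

**Remark 6.2.** Take $N=\Theta(\epsilon^{-1/2})$. For small $\epsilon$, the query complexity with smooth constraints is then $\tilde\Theta(m\epsilon^{-1/2})$ whenever $d\ge C\epsilon^{-3}\ln m$ and $m\ge d\epsilon^{-3/2}$. Taking $N=\Theta((d/\ln m)^{1/6})$ shows that some power of $d$ is necessary in Theorem 5.6. The hard instances have a nonsmooth black-box objective.

## 7. Conclusion

A convex problem with many black-box linear constraints can be solved to high accuracy with $\tilde O(d^{2/5})$ evaluations per constraint on average. For smooth convex constraints, the optimal dimension-free number is $\tilde\Theta(\epsilon^{-1/2})$. We have not determined the optimal exponent of $d$, which lies between $1/6$ and $2/5$. We also leave open whether the lower bound holds for a linear objective.

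## A. Detailed Proofs

### A.1. Proof of Proposition 3.3

Stop each run after $Q$ queries and verify its output with $m+1$ more. Start with $b_\pm=f_0(0)\pm1$, run the procedure at $b_+$, and then bisect. A verified output lowers $b_+$ to the tested level. Any other outcome raises $b_-$ to it. Stop when $b_+-b_-\le\nu$.

There are at most $2+\log_2(2/\nu)\le2/\nu$ runs. With probability at least $4/5$, every run with $b\ge f^*$ succeeds, so $b_-\le f^*$ throughout. The last verified point then satisfies $f_j\le3\nu$ for $j\ge1$ and $f_0\le b_++3\nu\le f^*+4\nu$. ∎

### A.2. Proof of Lemma 3.4

Draw $z$ uniformly from $c+[-s,s]^d$, where $s=\nu/(8\sqrt d)$. Set

$$
G_i=\frac{F(z+\mu e_i)-F(z)}{\mu},\qquad \ell(w)=F(c)+\langle G,w-c\rangle.
$$

This gives $\ell=F$ when $F$ is affine. In general, convexity implies, almost surely,

$$
0\le G_i-\partial_iF(z)\le\partial_iF(z+\mu e_i)-\partial_iF(z).
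$$

The laws of $z$ and $z+\mu e_i$ have total variation distance at most $\mu/(2s)$, and $|\partial_iF|\le1$. Hence $\mathbb E\|G-\nabla F(z)\|\le d\mu/s$.

Choose $\mu=e^{-\Lambda}s\nu/(8d)$. By Markov's inequality, $\|G-\nabla F(z)\|\le\nu/8$ with probability at least $1-e^{-\Lambda}$. In that case $\|G\|\le2$, and for $w\in\mathbb B$,

$$
\ell(w)\le F(z)+\langle\nabla F(z),w-z\rangle+2\|z-c\|+\nu/4\le F(w)+\nu/2.\qquad∎
$$

### A.3. Proof of Lemma 5.2

The later center $c'$ lies in the body over which $c$ minimizes the norm. Thus $\langle c,c'-c\rangle\ge0$, which is the stated inequality.

Every cut has $\ell(c)>\nu$ and $\|\nabla\ell\|\le2$, so it raises $\|c\|^2$ by at least $\nu^2/4$. A cut in step 5 raises it by at least $\theta^2/4$. Finally, $\|c\|^2<1$ because $B_*\subseteq K$. ∎

### A.4. Proof of Lemma 5.3

Let $h(g)=\max_{x\in K}\langle g,Tx\rangle$ and $W=\mathbb Eh(g)$. Almost surely $\nabla h(g)=Tx(g)$. In this proof we also use $c=\mathbb Ex(g)$ for the intermediate states between stretches.

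For $y,y'\in TK$, we have $W\ge\mathbb E\max\{\langle g,y\rangle,\langle g,y'\rangle\}=\|y-y'\|/\sqrt{2\pi}$. Therefore

$$
2\rho\|T\|\le\operatorname{diam}(TK)\le\sqrt{2\pi}\,W. \tag{7}
$$

Put $\tau=\sqrt\Lambda$ and $\beta=2e^{-\Lambda/8}$. For a standard Gaussian scalar $\zeta$, Cauchy–Schwarz gives $\mathbb E[\zeta^2\mathbf 1_{|\zeta|>\tau}]\le\beta^2$. Hence every random variable $X\ge0$ and every unit vector $u$ satisfy

$$
|\mathbb E[X\langle u,g\rangle]|\le\tau\,\mathbb EX+\beta\sqrt{\mathbb EX^2}. \tag{8}
$$

For large $C_0$,

$$
48d\Lambda^2\cdot D\sqrt d\,\beta\le\kappa/4,\qquad e^{\Lambda/2}>D/(2\rho). \tag{9}
$$

Steps 1 and 2 below assume $\operatorname{diam}(TK)\le D$ before the operation. Step 3 verifies this by induction.

**Step 1: a stretch raises $W$ by at most $3\alpha$.** Write $g=g_\perp+\zeta u$ and $\varphi(s)=\mathbb Eh(g_\perp+su)$. This function is convex. Using right derivatives, put

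$$
\psi(s)=s\big(\varphi'(s)-\varphi'(0)\big)\in[0,D|s|].
$$

Condition (5) says $\mathbb E\psi(\zeta)<1$. By convexity,

$$
W'-W=\mathbb E[\varphi((1+\alpha)\zeta)-\varphi(\zeta)]\le\alpha\,\mathbb E\psi((1+\alpha)\zeta).
$$

On $|s|\le2\tau$, the density of $(1+\alpha)\zeta$ is at most $e^{\alpha s^2}\le2$ times that of $\zeta$. The region $|s|>2\tau$ contributes at most $2D\beta\le1$ to the last expectation. Hence $W'-W\le3\alpha$.

**Step 2: movement is bounded by the change in $W$.** We claim that every cut and every stretch satisfies

$$
\|T(c'-c)\|\le\tau|W'-W|+D\sqrt d\,\beta. \tag{10}
$$

For a cut, let $X=h-h'$, where $h'$ is the new support function. Then $0\le X(g)\le D\|g\|$ and $\mathbb EX=W-W'$. Gaussian integration by parts gives $T(c-c')=\mathbb E\nabla X=\mathbb E[gX]$, so (8) proves (10).

For a stretch, $(I+\alpha uu^\top)g$ has the law of $g+s\zeta'u$, where $s=\sqrt{2\alpha+\alpha^2}\le1$ and $\zeta'$ is an independent standard Gaussian. Let

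$$
X(g)=\mathbb E_{\zeta'}h(g+s\zeta'u)-h(g).
$$

Jensen's inequality and the diameter bound give $0\le X\le D$. Also $\mathbb EX=W'-W$ and $T(c'-c)=\mathbb E\nabla X=\mathbb E[gX]$. Again (8) proves (10).

**Step 3: there are fewer than $J=8d\Lambda^2$ stretches.** Initially $W\le\sqrt d$, and cuts do not increase $W$. Inductively, through the first $J$ stretches,

$$
W\le\sqrt d+3\alpha J\le4d\Lambda,
$$

so (7) gives $\operatorname{diam}(TK)\le D$. After $J$ stretches we would have

$$
\|T\|\ge(\det T)^{1/d}=(1+\alpha)^{J/d}\ge e^{\Lambda/2},
$$

contradicting (7) and (9). Thus $W$ increases by at most $3d\Lambda$ in total and decreases by at most $4d\Lambda$ in total.

A stretch never decreases $\|Tv\|$, so it never increases the dual norm $\|T^{-\top}a\|$. Together with $\|T\|\le D/(2\rho)$, this proves claim 1.

**Step 4: the center is deep inside $K$.** Suppose no unit vector satisfies (5). For a unit vector $u$, let $X=h(u)-\langle u,Tx(g)\rangle\in[0,D]$. By (8),

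$$
1\le-\mathbb E[X\langle u,g\rangle]\le\tau\,\mathbb EX+D\beta.
$$

Hence $h(u)-\langle u,Tc\rangle\ge\kappa$ for every $u$, that is,

$$
\{x:\|T(x-c)\|\le\kappa\}\subseteq K. \tag{11}
$$

**Step 5: counting.** For a cut $\ell$, write $\sigma=\|T^{-\top}\nabla\ell\|$. In a regular run every cut has $\ell(c)>-\kappa\sigma/2$. Moreover $\sigma>0$, since $\ell\le0$ on $B_*$.

If no stretch follows the cut, then (11) gives $\ell(c')\le-\kappa\sigma$, so $\|T(c'-c)\|\ge\kappa/2$. By (9) and (10), $W$ falls by at least $\kappa/(4\tau)=1/(8\Lambda)$. There are at most $32d\Lambda^2$ such cuts and at most $J$ others. This proves claim 2.

Summing (10) over at most $48d\Lambda^2$ operations gives at most $7\tau d\Lambda+1\le\Delta$. Since the norms $\|T\cdot\|$ are nondecreasing, claim 3 follows.

Finally, a cut in step 5 lowers $F_j(c)$ by more than $\theta_j\ge\theta\|U^{-\top}a_j\|/2\ge\theta\sigma_j/2$. The center therefore moves by at least $\theta/2$, which proves claim 4. ∎

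### A.5. Proof of Lemma 5.4

After conditioning, all centers, anchors, matrices and thresholds are fixed. The prediction probes remain independent Gaussians, so (3) applies.

*Smooth mode.* Lemma 5.2 and smoothness give $\|c-y_H\|^2\le2^{-H}$ and $\|v_{j,l}\|^2\le2^{1-l}$. Since $\sum_lv_{j,l}=\nabla F_j(y_H)$, prediction (4) has three sources of error.

- The Taylor remainder is at most $2^{-H}/2$.
- By (3), level $l$ contributes at most $\sqrt{\Lambda/k_l}\;2^{(1-l)/2}\,2^{-H/2}=2^{-H}/(H+1)$.
- The finite differences at level $l$ contribute at most $\mu\max_{z\in Z_l}\|z\|^3=2^{-H}/(H+1)$.

The total is at most $3\cdot2^{-H}\le\theta/4$, and (3) was used $H+1\le\Lambda$ times. Level $l$ has $2^l$ intervals. The cost per constraint is therefore $O(\sum_l2^lk_l)=\tilde O(1/\theta)$.

*Linear mode.* By (3), the error of (6) is at most

$$
d^{-1/5}\,r\,\|U^{-\top}a_j\|=\theta\|U^{-\top}a_j\|/8\le\theta_j/4.
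$$

By Lemma 5.3, the anchor is reset at most $\Delta/r=\tilde O(d^{2/5})$ times. Starting the $\Lambda$ phases also costs $\tilde O(d^{2/5})$ queries per constraint. ∎

### A.6. Proof of Lemma 5.5

While the reference run is regular, Lemmas 5.2 and 5.3 bound its number of steps by a fixed polynomial in $d\Lambda/\nu$. Each new cut or norm estimate breaks regularity with probability at most $4e^{-\Lambda/8}$, by Lemma 3.4 and (3).

If the flagged constraints carry more than a $1/n$ fraction of the weight, step 4 misses all of them with probability at most $e^{-\Lambda}$. Take a union bound over these events and those of Lemma 5.4. For large $C_0$, the following hold with probability at least $1-\nu/10$:

- The reference run is regular.
- Every prediction has error at most $\theta_j/4$.
- Whenever step 5 is reached, the flagged constraints carry at most a $1/n$ fraction of the weight.

On this event, each constraint with $F_j(c)>\theta_j$ has prediction above $\theta_j/2$. By induction, Algorithm 1 makes the same cuts as the reference run. Claim 1 then follows from steps 3 and 5.

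The total weight is always at most $m(1+1/n)^n\le em$. No weight can therefore double more than $\log_2(em)\le\Lambda$ times, which is claim 2.

Each constraint evaluated in step 5 has $F_j(c)>\theta_j/4$ and so is flagged. The flagged constraints have total weight at most $em/n$, and each weight is at least $1$. This proves claim 3. ∎

### A.7. Proof of Theorem 5.6

Work on the event of Lemma 5.5 and fix $j\ge1$. Let $s_i$ be the value of $\sigma_j$ at the start of phase $i$, and let $s_{\Lambda+1}$ be its final value.

In at least half the rounds of phase $i$, constraint $j$ is not flagged, so $F_j(c_t)\le-\kappa s_{i+1}/8$. In the remaining rounds, at most $\Lambda$ in number, $F_j(c_t)\le2\theta s_i$. By the choice of $n_0$,

$$
F_j(\bar c_i)\le\frac{\kappa}{32}\,(s_i-2s_{i+1}).
$$

The weighted sum telescopes:

$$
\sum_{i=1}^\Lambda2^iF_j(\bar c_i)\le\frac\kappa{16}\big(s_1-2^\Lambda s_{\Lambda+1}\big)\le0.
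$$

The last inequality uses claim 1 of Lemma 5.3 and (9). Hence the output satisfies $F_j\le0$. By convexity, it also lies in $\mathbb B$ and satisfies $F_0\le\nu$.

There are $\tilde O(d)$ cuts and $n=\tilde\Theta(d^{2/5})$ rounds. The queries are as follows.

| Source | Queries |
|---|---|
| Cuts | $\tilde O(d^2)$ |
| Tests in steps 3 and 4 | $\tilde O(dn)$ |
| Step 5 | $(n+2\Delta/\theta)\,em/n=\tilde O(md^{1/5})$ |
| Step 6 | $\tilde O(mn)$ |
| Stored values and thresholds | $\tilde O(md^{2/5})$ |

Proposition 3.3 finishes the proof. ∎

### A.8. Proof of Theorem 5.7

On the event of Lemma 5.5, convexity shows that the output satisfies $F_0\le\nu$ and $F_j\le\nu+\Lambda\theta/n\le2\nu$.

By Lemma 5.2, the cuts and steps 3 and 4 cost $\tilde O((d+n)\nu^{-2})$ queries. Step 5 costs at most $(n+4/\theta^2)em/n=O(m\nu^{-1/2})$. Step 6 and the stored values cost $\tilde O(m\nu^{-1/2})$. Since $n=\tilde O(\nu^{-1/2})$, Proposition 3.3 gives the result. ∎

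### A.9. Proof of Theorem 6.1

We construct a random instance. By averaging, it suffices to consider a deterministic algorithm with budget $Q\le mN/400$ whose output lies in $\mathbb B$.

**The instance.** Put $\eta=N^{-1/2}$ and $\delta=1/(15N^2)$. Draw $a_1,\dots,a_m,z_1,\dots,z_N$ independently from $\mathcal N(0,I/d)$. Independently draw distinct uniform indices $j_1,\dots,j_N$. Set

$$
u_t=\eta a_{j_t}+\sqrt{1-\eta^2}\,z_t,\qquad v_t=\eta u_t-a_{j_t}.
$$

Given the indices, the vectors $u_t$, $v_t$ and the remaining $a_j$ are independent centered Gaussians. Their covariances are $I/d$, $(1-\eta^2)I/d$ and $I/d$, respectively. Define

$$
\ell_0(w)=\frac1{3N}-\eta\langle u_1,w\rangle,\qquad \ell_t(w)=\langle v_t-\eta u_{t+1},w\rangle\quad(1\le t<N),
$$

$$
8f_0(w)=\max\{\delta,\ 8(\|w\|-1),\ \ell_0(w),\dots,\ell_{N-1}(w)\},\qquad 8f_j(w)=\langle a_j,w\rangle-\delta.
$$

Let $w^*$ be the minimum-norm solution of $\eta\langle u_t,w\rangle=\langle v_t,w\rangle=1/(3N)$ for all $t$. Call the instance *valid* if:

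- all $a_j,u_t,v_t$ have norm at most $3/2$;
- the matrix with rows $u_t,v_t$ has smallest singular value at least $1/2$;
- $\langle a_j,w^*\rangle\le\delta$ for all $j$.

The second condition gives $\|w^*\|\le2\sqrt{N^2+N}/(3N)\le1$. Also $\langle a_{j_t},w^*\rangle=0$, and $w^*$ is independent of the other $a_j$. For large $C$, standard Gaussian tail bounds show that the instance is valid with probability at least $0.99$.

A valid instance satisfies Assumption 3.1 and has $8f^*=\delta$. Since $8\epsilon\le\delta$, an $\epsilon$-solution has $\ell_t(w)\le2\delta$ and $\langle a_{j_t},w\rangle\le2\delta$ for all $t$. These $2N$ left-hand sides sum to $1/(3N)-\langle v_N,w\rangle$. Therefore

$$
\langle v_N,w\rangle\ge\frac1{3N}-4N\delta=N\delta. \tag{12}
$$

**A staged oracle.** Stage $t$ begins by disclosing $u_t$. During it, constraint queries are answered correctly, while objective queries are answered with $\ell_t,\dots,\ell_{N-1}$ omitted. The stage ends at its first query to $f_{j_t}$, and then $j_t$ and $v_t$ are disclosed. Disclosures are added to the transcript only for the analysis.

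**The staged oracle rarely differs from the true one.** Given $j_1,\dots,j_{s-1}$, the transcript before stage $s$ is independent of $j_s$, which is uniform over at least $m/2$ indices. The expected number of queries to $f_{j_s}$ before stage $s$ is thus at most $2Q/m\le N/200$. With probability at least $0.995$, this number is at most $N^2$ for every $s$.

Now condition on all the indices. Enlarge the transcript so that a query to $f_{j_s}$ at $w$ shows both $\langle u_s,w\rangle$ and $\langle v_s,w\rangle$. Orthonormalize the successive query points for $f_{j_s}$. The coordinates of an undisclosed $u_s$ or $v_s$ along these directions are independent centered Gaussians of variance at most $1/d$. Given the transcript, its remaining component is a centered Gaussian on the orthogonal complement, with covariance at most $I/d$.

Apply Gaussian tail bounds to the first $N^2$ coordinates of each vector, and to its remaining component at each query and at the output. With probability at least $0.99$ overall, every undisclosed $x\in\{u_s,v_s\}$ satisfies

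$$
|\langle x,w\rangle|\le O\!\left(\frac{N+\sqrt{\ln m}}{\sqrt d}\right)\le\frac\delta2
$$

at the output and at every objective query with $\|w\|\le2$.

At these points the omitted pieces are at most $\delta$. On a valid instance, they are dominated by $8(\|w\|-1)$ when $\|w\|\ge2$. The two oracles therefore agree. By (12), the algorithm can then succeed only if it completes all $N$ stages.

**Most stages are long.** Call a stage *short* if it is completed with at most $m/20$ queries. Condition on the original transcript $\mathcal H$ just before $u_t$ is disclosed.

For $j\notin\{j_1,\dots,j_{t-1}\}$, let $P_j$ be the orthogonal projection onto the span of the earlier queries to $f_j$, and let $k_j$ be its rank. Given $\mathcal H$ and $j_t=j$, the law of $u_t$ is

$$
\pi_j=\mathcal N\big(\eta P_ja_j,\ (I-\eta^2P_j)/d\big).
$$

With $\pi=\mathcal N(0,I/d)$,

$$
\mathrm{KL}(\pi_j\|\pi)=\tfrac12\big[\eta^2(d\|P_ja_j\|^2-k_j)-k_j\ln(1-\eta^2)\big].
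$$

Given $j_1,\dots,j_{t-1}$, each new query direction for one of these constraints reveals an independent $\mathcal N(0,1/d)$ coordinate. Hence

$$
\mathbb E\sum_jd\|P_ja_j\|^2=\mathbb E\sum_jk_j\le Q,
\qquad\text{so}\qquad
\mathbb E\sum_j\mathrm{KL}(\pi_j\|\pi)\le\eta^2Q.
$$

If stage $t$ is never reached, these quantities are evaluated at the end of the run.

Consider continuing from $\mathcal H$ with a prescribed value $u_t=u$, with the undisclosed constraints drawn from their law given $\mathcal H$, and with the stage never ending. Let $q_j(u)$ be the probability that $f_j$ is among the next $m/20$ queries. Then $\sum_jq_j(u)\le m/20$.

Until the first query to $f_j$, this continuation has the same law as the actual stage given $j_t=j$ and $u_t=u$. Therefore

$$
\Pr(\text{stage }t\text{ is short}\mid\mathcal H)
=\frac1{m-t+1}\sum_j\mathbb E_{\pi_j}q_j
\le\frac1{10}+\frac1{m-t+1}\sum_j\mathrm{TV}(\pi_j,\pi).
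$$

By Pinsker's and Jensen's inequalities, stage $t$ is short with probability at most $0.1+\sqrt{\eta^2Q/m}\le0.15$.

The budget allows at most $N/20$ completed stages that are not short. Completing all stages thus requires at least $0.95N$ short ones. By Markov's inequality, this has probability less than $0.16$.

Conditional on validity, the success probability is at most $(0.16+0.01)/0.99<1/3$. ∎
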